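# Beating the Ill-Posed Rate in Instrumental Variable Regression by Importance Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric instrumental variable regression is ill-posed, and its minimax rate does not improve when the joint law of the regressor and the instrument is known. The importance weighting method of Kato et al. (2021) rests on a different object, a conditional density ratio that also contains the outcome. We ask how much knowledge of this ratio is worth, and we determine the minimax mean squared error for every accuracy with which it may be known. Given an accurate ratio, the degree of ill-posedness is replaced by an effective dimension of the ratio, and a logarithmic rate can become the rate of ordinary regression. The estimator of Kato et al. attains the improved rates without being tuned to the operator. We also obtain guarantees that need no oracle, when the ratio is fitted in a small model or when a large sample selected on the outcome is available.

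## 1 Introduction

Suppose that we wish to learn how body mass $X$ affects blood pressure $Y$. Diet and other unrecorded habits influence both, so we use a genetic score $Z$ as an instrumental variable (IV). Unless we assume a parametric effect, this is a nonparametric IV (NPIV) regression (Newey & Powell, 2003). For a structural function of smoothness $s$ in $d$ variables, the minimax mean squared error (MSE) is
$$
n^{-\frac{2s}{2s+2a+d}}\qquad\text{or}\qquad(\log n)^{-2s/a},\tag{1}
$$
according to whether the problem is mildly or severely ill-posed of degree $a$. Complete knowledge of the law of $(X,Z)$ does not improve these rates (Chen & Reiss, 2011).

Kato et al. (2021) approach NPIV by weighting residuals with the conditional density ratio $r^*(y,x|z)=p(y,x|z)/p(y,x)$. They treat the ratio as a nuisance function. Since it contains the outcome, however, the lower bound (1) does not cover a learner who knows it. The ratio can also be better known than the rest of the distribution. It may belong to a small model, as Kato et al. assume. A large biobank is informative about it even if participation depends on blood pressure and body mass, because such selection preserves the law of $Z$ given $(Y,X)$.

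This paper asks what the ratio is worth for estimating the structural function. In the mildly ill-posed case, if $r^*$ is known up to an $L^2$ error $\delta$, the minimax MSE is of order
$$
n^{-\frac{2s}{2s+D}}+\min\Big\{\delta^{\frac{2s}{s+a}},\ n^{-\frac{2s}{2s+2a+d}}\Big\}.
$$
Here $D\in[d,2a]$ is the exponent of an effective dimension of the ratio. Every bounded ratio admits $D=2a$, so an accurate ratio always improves on (1) polynomially. The value $D=d$, which gives the rate of regression without confounding, occurs even in severely ill-posed problems.

We make three contributions: (i) we prove an oracle inequality for the importance weighting estimator, which yields rates faster than (1) with a given or a fitted ratio; (ii) we prove matching lower bounds for every $\delta$, under both mild and severe ill-posedness; (iii) we find the minimax rate when a large selected sample is combined with a small representative sample that has no instrument, with no model for the ratio.

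## 2 Setup and notation

We observe i.i.d. copies $(Y_i,X_i,Z_i)_{i=1}^n$, $n\ge2$, of variables satisfying
$$
Y=f^*(X)+\varepsilon,\qquad \mathbb E[\varepsilon|Z]=0 .
$$
The regressor lies in the torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$. The IV lies in a compact metric space $\mathcal Z$ with a known reference probability measure $\nu$.

Put $W=(Y,X)$. Let $P,Q$ be the laws of $W,Z$, and let $P_n,Q_n$ be their empirical versions. We write $P[g]=\int g\,dP$ and $\|\cdot\|_Q$ for the $L^2(Q)$ norm, and similarly for other measures. The ratio $r^*(w|z)$ is the density of $(W,Z)$ with respect to $P\times Q$. With $e_f(w)=y-f(x)$, we have
$$
Tf(z):=\mathbb E[f(X)|Z=z]=\int f(x)r^*(w|z)\,dP(w),\qquad P[e_fr^*]=T(f^*-f).
$$

Let $(\phi_k)_{k\in\mathbb Z^d}$ be the real trigonometric orthonormal basis, and set $\langle k\rangle=\max(1,\|k\|_2)$. For $f=\sum f_k\phi_k$, define $\|f\|^2=\sum f_k^2$ and $\|f\|_s^2=\sum\langle k\rangle^{2s}f_k^2$. Let $H_J$ be the span of $\{\phi_k:\langle k\rangle\le J\}$.

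Ill-posedness is described by a function $\lambda$ on $[1,\infty)$. In the *mild case*, $\lambda(t)=t^{-a}$ with $a>d/2$. This restriction is automatic for a bounded ratio, because $T$ is then Hilbert–Schmidt. In the *severe case*, $\lambda(t)=\exp(-c_0t^a)$ with $a,c_0>0$.

The constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters of the assumptions. The Euclidean norm is $|\cdot|$. A *dyadic* number is one of $1,2,4,\dots$.

## 3 Preliminaries and literature review

### 3.1 Minimax rates for NPIV

Hall & Horowitz (2005) and Chen & Reiss (2011) establish the rates (1). The latter derive their lower bound from an experiment in which $T$ is known. Sieve estimators (Chen & Christensen, 2018), kernel methods (Meunier et al., 2024), neural features (Kim et al., 2025) and conditional flows (Kang et al., 2026) attain rates of this form under their respective conditions, some up to logarithms. In our results, (1) is the endpoint at which the learner has no useful information about $r^*$.

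### 3.2 Density ratios in NPIV

Kato et al. (2021) bound the projected MSE of their estimator and convert it to an MSE bound through a global ill-posedness constant. This constant is infinite on a Sobolev ball. Fonseca et al. (2024) use the ratio $p(x,z)/\{p(x)p(z)\}$ to construct stochastic gradients. Their ratio is determined by the law of $(X,Z)$, so it cannot improve on (1). To our knowledge, the information carried by a ratio that includes $Y$ has not been quantified.

### 3.3 Ideas from neighboring fields

**Inverse problems.** The rate $\delta^{2s/(s+a)}$ is the classical one for deterministic noise (Engl et al., 1996). It is also understood that the noise covariance affects the difficulty of a statistical inverse problem (Bissantz et al., 2007; Agapiou et al., 2014). We show that importance weighting smooths the noise in NPIV, and that this can be exploited without knowing the operator or the covariance. Our effective dimension is modeled on that of Caponnetto & De Vito (2007).

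**Auxiliary samples.** D'Haultfœuille (2010) studies selection that is independent of an instrument given the outcome. Chen et al. (2008) derive efficiency bounds for finite-dimensional moment models in which two samples share a conditional law. Our two-sample estimator uses least-squares importance fitting (LSIF; Kanamori et al., 2009), whose linear version gives calibration weights (Deville & Särndal, 1992).

## 4 Estimators: NPIV with information about the ratio

Throughout, the hypothesis class is $\mathcal F=\{f:\|f\|_s\le2\}$.

### 4.1 Importance weighting

Given a bounded function $\hat r$, the estimator of Kato et al. (2021) is
$$
\hat f\in\operatorname*{arg\,min}_{f\in\mathcal F}\ \frac1n\sum_{l=1}^n\Big(\frac1n\sum_{i=1}^n\big(Y_i-f(X_i)\big)\hat r(W_i|Z_l)\Big)^2 .\tag{2}
$$
They fit $\hat r$ in a class $\mathcal R$ by minimizing the LSIF criterion
$$
\frac1{2n^2}\sum_{i,l}r^2(W_i|Z_l)-\frac1n\sum_ir(W_i|Z_i).\tag{3}
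$$
We keep both criteria, and take $\hat r$ to be independent of the sample used in (2).

**Why ill-posedness can cancel.** Test the weighted moment against a function $h$ of the IV:
$$
\big\langle P_n[e_fr^*],h\big\rangle_Q=\frac1n\sum_{i=1}^ne_f(W_i)\,\mathbb E[h(Z)|W=W_i].
$$
This is the Rao–Blackwellization of the usual moment $n^{-1}\sum_ie_f(W_i)h(Z_i)$. When $h$ oscillates quickly, the signal $\langle T(f^*-f),h\rangle_Q$ is small. The usual moment still has noise of order $n^{-1/2}$, which is the source of (1). In the weighted moment, $h$ passes through a conditional expectation, so the noise shrinks as well.

### 4.2 Learning from a selected sample

Suppose now that the representative sample contains only $W_1,\dots,W_n$. We also have an independent i.i.d. sample $(W_i',Z_i')_{i=1}^N$ with $N\ge n$. In it, $W'$ has an unknown law $P'$, while the law of $Z'$ given $W'$ is that of the population. Let $P'_N$ be the empirical law of the $W_i'$.

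We estimate $\omega=dP/dP'$ in a linear space $\mathcal W$ and then reweight the selected sample:
$$
\hat\omega\in\operatorname*{arg\,min}_{q\in\mathcal W}\Big\{\tfrac12P'_N[q^2]-P_n[q]\Big\},\qquad
\tilde f\in\operatorname*{arg\,min}_{f\in\mathcal F}\Big|\frac1N\sum_{i=1}^N\hat\omega(W_i')e_f(W_i')\psi(Z_i')\Big| .\tag{4}
$$
Here $\psi$ lists an $L^2(\nu)$-orthonormal basis of an instrument space $S_K$ from Assumption 2 below. We set $\hat\omega=1$ if its criterion has no unique minimizer.

## 5 Estimation error analysis

Fix $s>d/2$ and $B\ge1$.

**Assumption 1.** We have $\|f^*\|_s\le1$, $|Y|\le B$ and $r^*\le B$. The Lebesgue density of $X$ and the density $dQ/d\nu$ take values in $[1/B,B]$.

**Assumption 2.** (a) For all $f$,
$$
B^{-1}\sum_k\lambda(\langle k\rangle)^2f_k^2\le\|Tf\|_Q^2\le B\sum_k\lambda(\langle k\rangle)^2f_k^2 .
$$
(b) For each $J\ge1$, there is a known linear space $S_J$ with $\|h\|_\infty^2\le BJ^d\|h\|_Q^2$ for $h\in S_J$. Its orthogonal projection $\Pi_J$ in $L^2(Q)$ satisfies $\|(I-\Pi_J)Tf\|_Q\le B\lambda(J)\|f\|$ for all $f$.

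Part (a) is the two-sided link condition of Chen & Reiss (2011). Part (b) is a sieve approximation condition of the kind used by Chen & Christensen (2018). The estimator (2) does not use the spaces $S_J$.

### 5.1 Effective dimension of the conditional density ratio

For $u\in L^2(Q)$ and $J\ge1$, define
$$
\|u\|_{[J]}^2=\min_{v\in H_J}\Big\{\|v\|^2+\lambda(J)^{-2}\|u-Tv\|_Q^2\Big\}.\tag{5}
$$
This is a Hilbert norm equivalent to $\|\cdot\|_Q$, and the minimizer $v=A_Ju$ is linear in $u$. Only the part of $u$ that is not explained as $Tv$ is amplified by $\lambda(J)^{-1}$. For a function $r(w|z)$, put
$$
\|r\|_{[J]}^2=\int\|r(w|\cdot)\|_{[J]}^2\,dP(w)\ \le\ \lambda(J)^{-2}\|r\|_{P\times Q}^2,\tag{6}
$$
where the inequality follows by taking $v=0$. We call $\mathcal D(J)=\|r^*\|_{[J]}^2$ the *effective dimension* of the ratio.

**Lemma 1.** *Under Assumptions 1 and 2, $J^d\lesssim\mathcal D(J)\le B\lambda(J)^{-2}$. Moreover, let $b\ge0$, with $d+2b<2a$ in the mild case. If*
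$$
\mathbb E\big[\mathbb E[h(Z)|Y,X]^2\big]\lesssim\sum_k\langle k\rangle^{2b}\,\mathbb E[h(Z)\phi_k(X)]^2\quad\text{for all }h\in L^2(Q),\tag{7}
$$
*then $\mathcal D(J)\lesssim J^{d+2b}$.*

All proofs are in Appendix A. For $b=0$, condition (7) says that adding $Y$ to $X$ increases the second moment of the best prediction of any $h(Z)$ by at most a constant factor. It does not require $X$ to predict $h(Z)$ well.

**Assumption 3.** For all $J\ge1$, $\mathcal D(J)\le BJ^D$. Here $d\le D\le2a$ in the mild case and $d\le D<\infty$ in the severe case.

By Lemma 1, the mild case with $D=2a$ imposes no further restriction.

### 5.2 MSE of the importance weighting estimator

The usual analysis compares the minimizer of (2) with $f^*$. That comparison only sees the total size of the noise. We instead use a random comparator that absorbs the low-frequency noise. Since the noise depends on $f$, the comparator is a fixed point.

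**Lemma 2.** *Let $f^\dagger$ minimize $|m_f|$ over $\mathcal F$, where the $m_f$ are vectors. Let $L$ be a linear map and let $J$ be dyadic. Suppose that for each dyadic $j\le J$ there are a number $\Xi_j$ and a map $f\mapsto v_f\in H_j$, continuous for $\|\cdot\|_s$, such that*
$$
\|v_f\|+\lambda(j)^{-1}\big|m_f-L(f^*-f+v_f)\big|\le\Xi_j\qquad\text{for all }f\in\mathcal F,\tag{8}
$$
$$
\|u\|\le C_1\big\{\lambda(j)^{-1}|Lu|+j^{-s}+\Xi_j\big\}\qquad\text{whenever }\|u\|_s\le4 .\tag{9}
$$
*If $\|f^*\|_s\le1$, then $\|f^\dagger-f^*\|\le(4C_1+3)\big(J^{-s}+2^s\max_j\Xi_j\big)$.*

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\hat r$ be independent of the sample. For every dyadic $J\le n^{1/(2s+d)}$, the estimator (2) satisfies*
$$
\mathbb E\|\hat f-f^*\|^2\lesssim J^{-2s}+\sum_{j\le J,\ j\text{ dyadic}}\Big\{\frac{\mathcal D(j)}n+\mathbb E\|\hat r-r^*\|_{[j]}^2\Big\}.
$$
*In particular, if Assumption 3 holds and $\mathbb E\|\hat r-r^*\|_{P\times Q}^2\le\delta^2$, then*
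$$
\mathbb E\|\hat f-f^*\|^2\lesssim J^{-2s}+\frac{J^D}n+\frac{\delta^2}{\lambda(J)^2}.\tag{10}
$$

Two features of (10) matter. First, $\lambda$ appears only in the term for the error of the ratio. Second, the estimator does not depend on $J$. It therefore adapts to $\lambda$, $D$ and $\delta$ with no logarithmic loss.

The theorem also applies when the ratio is fitted on one half of the data. Let $\mathcal C_n$ be one plus the logarithm of the smallest size of a $1/n$-net of $\mathcal R$ in the supremum norm.

**Corollary 1.** *Let Assumptions 1–3 hold. Suppose that $\mathcal R$ contains $r^*$, is uniformly bounded by $B$, and satisfies*
$$
\|r-r^*\|_{[j]}^2\le Bj^D\|r-r^*\|_{P\times Q}^2\qquad(r\in\mathcal R,\ j\ge1).\tag{11}
$$
*If $\hat r$ minimizes (3) on an independent sample of size $n$, then*
$$
\mathbb E\|\hat f-f^*\|^2\lesssim(\mathcal C_n/n)^{2s/(2s+D)}.
$$

In the mild case, both Assumption 3 and (11) are automatic for $D=2a$. ReLU networks of fixed size with bounded weights have $\mathcal C_n=O(\log n)$ (Schmidt-Hieber, 2020, Lemma 5). A correctly specified network model for the ratio, as assumed by Kato et al., thus gives the rate $(\log n/n)^{s/(s+a)}$. This is polynomially faster than (1). Section 6 gives a severely ill-posed model in which (11) holds with $D=d$.

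### 5.3 Minimax MSE with a ratio of given accuracy

Suppose that the learner is handed a bounded function $r_0$. Let $\mathcal M(r_0,\delta)$ consist of the laws that satisfy Assumptions 1–3 and $\|r^*-r_0\|_{P\times Q}\le\delta$. Define
$$
\mathfrak M_n(\delta)=\sup_{r_0}\ \inf_{\bar f}\ \sup_{\mathcal M(r_0,\delta)}\mathbb E\|\bar f-f^*\|^2 .
$$
The infimum is over all estimators. The outer supremum also ranges over the other known inputs, $\mathcal Z$, $\nu$ and $(S_J)$. In Theorems 2 and 3, $B$ is at least a constant depending only on $(s,a,d,D,c_0)$.

**Theorem 2.** *Uniformly over $n\ge2$ and $\delta\in[0,\infty]$,*
$$
\mathfrak M_n(\delta)\asymp n^{-\frac{2s}{2s+D}}+
\begin{cases}
\min\big\{\delta^{\frac{2s}{s+a}},\ n^{-\frac{2s}{2s+2a+d}}\big\}&\text{in the mild case},\\[3pt]
\{\log(n+1/\delta)\}^{-2s/a}&\text{in the severe case}.
\end{cases}
$$
*The estimator (2) with $\hat r=r_0$ attains this rate if $\delta\le n^{-(s+a)/(2s+2a+d)}$ in the mild case, and if $\delta\le1/n$ in the severe case. The lower bound holds even when the law of $(X,Z)$ is known.*

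At $\delta=\infty$ we recover (1) for every $D$. Assumption 3 alone therefore does not make the problem easier, and the entire gain comes from information about the ratio. Importance weighting is rate optimal whenever this information improves the rate at all.

The mild case has three regimes.

| Accuracy of the ratio | Minimax MSE |
|---|---|
| $\delta\le n^{-(s+a)/(2s+D)}$ | $n^{-2s/(2s+D)}$ |
| between the two thresholds | $\delta^{2s/(s+a)}$ |
| $\delta\ge n^{-(s+a)/(2s+2a+d)}$ | $n^{-2s/(2s+2a+d)}$ |

### 5.4 Minimax MSE with a selected sample

We return to Section 4.2, where the ratio is neither given nor modeled.

**Assumption 4.** We have $1/B\le\omega\le B$. The known space $\mathcal W$ satisfies $\|q\|_\infty^2\le B\sqrt{n/\log n}\,\|q\|_{P'}^2$ for all $q\in\mathcal W$. Some $\omega_0\in\mathcal W$ satisfies $\|\omega-\omega_0\|_\infty\le Bn^{-1/2}$.

For example, piecewise polynomials satisfy this assumption if $W'$ has a density bounded above and below on a rectangle and $\omega$ is Hölder of order greater than $d+1$.

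**Theorem 3.** *Under Assumptions 1–4, the minimax MSE, in the worst case over the known inputs including $\mathcal W$, is of order*
$$
n^{-\frac{2s}{2s+D}}+
\begin{cases}
N^{-\frac{2s}{2s+2a+d}}&\text{in the mild case},\\
(\log N)^{-2s/a}&\text{in the severe case},
\end{cases}
$$
*uniformly over $N\ge n\ge2$. It is attained by (4), with $K$ chosen as in Appendix A.6.*

Neither sample identifies $f^*$ alone. When they are combined, the ill-posed rate applies only to the large sample, while the small sample pays the known-ratio rate. In the mild case, $n\asymp N^{(2s+D)/(2s+2a+d)}$ representative observations without an instrument suffice to match the rate of $N$ unselected observations with one. In the severe case, a power of $\log N$ suffices.

## 6 Examples

### 6.1 Which first-stage noise matters?

Let $Z$ be uniform on $\mathbb T^d$, and let $Z,V,U$ be independent. Consider
$$
G=Z+V,\qquad X=G+U,\qquad Y\perp Z\mid(G,U).\tag{12}
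$$
The variable $V$ is exogenous first-stage noise, and $U$ is a confounder. The outcome may depend on $(G,U)$ in any way compatible with the moment restriction. Write $\chi_U(k)=\mathbb Ee^{2\pi\mathrm ik\cdot U}$, and define $\chi_V$ likewise.

**Proposition 1.** *In (12), suppose that $V$ has a bounded density $p_V$, that $|\chi_V(k)\chi_U(k)|\asymp\lambda(\langle k\rangle)$, and that $|\chi_U(k)|\gtrsim\langle k\rangle^{-b}$. Then*
$$
r^*(w|z)=\mathbb E[p_V(G-z)|W=w].
$$
*For large enough $B$, Assumption 2 holds with $S_J=H_J$. Assumption 3 holds with $D=d+2b$, capped at $2a$ in the mild case.*

Both $U$ and $V$ contribute to the classical ill-posedness. With a known ratio, the rate is at least as fast as if $V$ were absent.

### 6.2 A severely ill-posed model with a fitted ratio

In (12), let $V$ be $\mathcal N(0,\sigma^2I)$ modulo $\mathbb Z^d$. Let $U=0$ with probability $p\in(1/2,1)$, and let $U=u_1\ne0$ otherwise. Since $|\chi_U|\ge2p-1$, we have $\lambda(t)=\exp(-2\pi^2\sigma^2t^2)$ and $D=d$. The classical rate (1) is $(\log n)^{-s}$, whereas (2) with the true ratio attains $n^{-2s/(2s+d)}$.

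The confounding need not be weak or smooth. If $\mathbb E[\varepsilon|G,U]=\gamma(G)(1\{U=0\}-p)$ for a bounded measurable $\gamma$, then the bias of ordinary regression is $p(1-p)\{\gamma(x)-\gamma(x-u_1)\}$.

With $\pi^*(w)=\mathbb P(U=0|W=w)$, the ratio is
$$
r^*(w|z)=\pi^*(w)p_V(x-z)+\{1-\pi^*(w)\}p_V(x-u_1-z).
$$
Suppose that $\sigma$ and $u_1$ are known. Define $\mathcal R$ by letting $\pi$ range over a fixed class of $[0,1]$-valued networks with bounded weights that contains $\pi^*$. Then $r-r^*=(\pi-\pi^*)(w)\Delta(x-z)$, where $\Delta=p_V-p_V(\cdot-u_1)\neq0$.

The Fourier coefficients of $\Delta(x-\cdot)$ are $O(\lambda(\langle k\rangle))$. Inverting $T$ on the frequencies $\langle k\rangle\le j$ in (5) gives
$$
\|\Delta(x-\cdot)\|_{[j]}^2\lesssim j^d+\lambda(j)^{-2}\sum_{\langle k\rangle>j}\lambda(\langle k\rangle)^2\lesssim j^d .
$$
Since $\|\Delta(x-\cdot)\|_Q$ is a positive constant, (11) holds with $D=d$. By Corollary 1, the procedure (3) followed by (2), run on two halves of one sample, has MSE $O\big((\log n/n)^{2s/(2s+d)}\big)$.

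## 7 Conclusion

A density ratio that contains the outcome carries information that the first stage does not. We determined its minimax value at every accuracy, and showed that importance weighting extracts that value adaptively.

Our analysis assumes bounded outcomes and a periodic Sobolev class with known smoothness $s>d/2$ and a known bound on the radius. The rates are optimal over the class defined by $D$, and we do not claim optimality at each individual ratio. In particular, if $r^*(w|\cdot)$ has a component orthogonal to the range of $T$, then $\mathcal D(J)\asymp\lambda(J)^{-2}$, and discarding that component may be beneficial.

## Appendix A: Proofs

### A.1 Mathematical tools

**Matrix Chernoff inequality** (Tropp, 2012). Let $\mathbf q_1,\dots,\mathbf q_n$ be i.i.d. vectors with $\mathbb E\mathbf q_1\mathbf q_1^\top=I$ and $|\mathbf q_1|^2\le\ell$. Their dimension is then at most $\ell$, and $n^{-1}\sum\mathbf q_i\mathbf q_i^\top\succeq I/2$ with probability at least $1-\ell e^{-n/(8\ell)}$.

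**Bernstein inequality for U-statistics** (Hoeffding, 1963). Consider a U-statistic of order two whose kernel is bounded by $C$ and has second moment $\sigma^2$. It falls below its mean by $x$ with probability at most $\exp\{-cnx^2/(\sigma^2+Cx)\}$, for a universal $c>0$.

**Assouad's lemma** (Tsybakov, 2009, Theorem 2.12). Let laws be indexed by $\tau\in\{0,1\}^m$, with Kullback–Leibler (KL) divergence at most $C$ between neighbors. Then every estimator of $\tau$ has worst-case expected Hamming error at least $me^{-C}/4$.

**Rudin–Shapiro signs** (Rudin, 1959). There are signs $\sigma_0,\sigma_1,\dots$ such that $|\sum_{l<m}\sigma_le^{\mathrm ilt}|\le5\sqrt m$ for all $m$ and $t$.

**Two elementary bounds.** Splitting $u$ at frequency $j$ and using Assumption 2(a) gives
$$
\|u\|\le B^{1/2}\lambda(j)^{-1}\|Tu\|_Q+j^{-s}\|u\|_s.\tag{13}
$$
Next, let $\mathsf p$ be a random seminorm on bounded functions of $w$, continuous for the supremum norm. By Cauchy–Schwarz, every $f\in\mathcal F$ satisfies
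$$
\mathsf p(e_f)\le\mathsf p(y)+2\Big(\sum_k\langle k\rangle^{-2s}\mathsf p(\phi_k)^2\Big)^{1/2}.
$$
Since $s>d/2$, it follows that
$$
\mathbb E\,\mathsf p(e)^2\le\sigma^2\|e\|_\infty^2\ \text{ for every fixed }e\quad\Longrightarrow\quad\mathbb E\sup_{f\in\mathcal F}\mathsf p(e_f)^2\lesssim\sigma^2.\tag{14}
$$

In upper bounds, choices of $J$ are rounded down to a dyadic number. If a proposed value is below one, the asserted bound is of constant order and holds trivially.

### A.2 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* The upper bound follows from (6) and $\|r^*\|_{P\times Q}^2\le B$.

By the Riesz representation theorem, there are $h_l\in L^2(Q)$ such that
$$
\|u\|_{[J]}^2=\sum_l\langle u,h_l\rangle_Q^2\quad\text{for all }u.\tag{15}
$$
Consequently,
$$
\mathcal D(J)=\sum_l\mathbb E\big[\mathbb E[h_l(Z)|W]^2\big],\qquad\|T\phi_k\|_{[J]}^2=\sum_l\mathbb E[h_l(Z)\phi_k(X)]^2 .
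$$
The density of $X$ is at most $B$. Parseval's identity and Jensen's inequality therefore give $\sum_k\|T\phi_k\|_{[J]}^2\le B\mathcal D(J)$. If $\langle k\rangle\le J$, Assumption 2(a) gives
$$
\|T\phi_k\|_{[J]}^2\ge\min_{v\in H_J}\{\|v\|^2+B^{-1}\|\phi_k-v\|^2\}\ge1/(2B).
$$
This proves the lower bound.

Under (7), we have $\mathcal D(J)\lesssim\sum_k\langle k\rangle^{2b}\|T\phi_k\|_{[J]}^2$. In (5), take $v=\phi_k$ if $\langle k\rangle\le J$ and $v=0$ otherwise. Summing over dyadic shells gives
$$
\mathcal D(J)\lesssim J^{d+2b}+\sum_{l\ge0}(2^lJ)^{d+2b}\frac{\lambda(2^lJ)^2}{\lambda(J)^2}\lesssim J^{d+2b}.\qquad\square
$$

*Proof of Proposition 1.* The variable $G$ is uniform, $Z\perp W\mid G$, and $Z$ has conditional density $p_V(G-z)$ given $G$. This proves the formula for $r^*$. The operator $T$ is the Fourier multiplier $\chi_V\chi_U$, which gives Assumption 2.

Put $\bar h(G)=\mathbb E[h(Z)|G]$. By Jensen's inequality, the left side of (7) is at most $\|\bar h\|^2$. Also,
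$$
\mathbb E[h(Z)e^{2\pi\mathrm ik\cdot X}]=\chi_U(k)\,\mathbb E[\bar h(G)e^{2\pi\mathrm ik\cdot G}].
$$
Parseval's identity now gives (7). The bounds of Lemma 1, whose proof uses no condition on $f^*$ or on the size of $Y$, yield Assumption 3. $\square$

### A.3 Proof of Lemma 2

Suppose first that $\Xi_j\le j^{-s}$ for some dyadic $j\le J$. Every $v$ in the ball $\{v\in H_j:\|v\|\le j^{-s}\}$ has $\|v\|_s\le1$, so $f^*+v\in\mathcal F$. By (8), the continuous map $v\mapsto v_{f^*+v}$ sends this ball into itself. Brouwer's theorem gives a fixed point $v^\circ$.

For $f^\circ=f^*+v^\circ$, the argument of $L$ in (8) vanishes. Hence
$$
|m_{f^\dagger}|\le|m_{f^\circ}|\le\lambda(j)j^{-s}.
$$
Set $u=f^*-f^\dagger+v_{f^\dagger}$. Then $\|u\|_s\le4$, and (8) gives $|Lu|\le2\lambda(j)j^{-s}$. By (9), $\|u\|\le4C_1j^{-s}$. Therefore
$$
\|f^\dagger-f^*\|\le(4C_1+3)j^{-s}.
$$

The last inequality also holds trivially for $j=1$. Apply it to the largest dyadic $j\le J$ for which $j=1$ or $\Xi_j\le j^{-s}$. For this $j$, either $j=J$ or $j^{-s}<2^s\Xi_{2j}$. $\square$

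### A.4 Proof of Theorem 1

We apply Lemma 2 with
$$
m_f=n^{-1/2}\big(P_n[e_f\hat r](Z_l)\big)_{l\le n},\qquad Lu=n^{-1/2}\big(Tu(Z_l)\big)_{l\le n}.
$$

**Step (i): Decomposition of the noise.** For bounded $e$, define the function of $z$
$$
\xi[e]=P_n[e\hat r]-P[er^*]=(P_n-P)[er^*]+P_n[e(\hat r-r^*)].
$$
Let $b_j=\mathcal D(j)/n+\mathbb E\|\hat r-r^*\|_{[j]}^2$. The first term on the right is an average of independent centered elements of a Hilbert space. For the second, use Jensen's inequality and the independence of $\hat r$. This gives
$$
\mathbb E\|\xi[e]\|_{[j]}^2\le2\|e\|_\infty^2b_j .
$$

The remainder $\rho_j[e]=\xi[e]-TA_j\xi[e]$ is determined by $(\hat r,W_1,\dots,W_n)$. Given these variables, $Z_l$ has density $r^*(W_l|\cdot)\le B$ with respect to $Q$. Hence $\mathbb E\|\rho_j[e]\|_{Q_n}^2\le B\,\mathbb E\|\rho_j[e]\|_Q^2$. By (5) and (14), the variable
$$
\Xi_j'=\sup_{f\in\mathcal F}\big\{\|A_j\xi[e_f]\|+\lambda(j)^{-1}\|\rho_j[e_f]\|_{Q_n}\big\}
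$$
satisfies $\mathbb E(\Xi_j')^2\lesssim b_j$. With $v_f=A_j\xi[e_f]$, we have
$$
P_n[e_f\hat r]=T(f^*-f+v_f)+\rho_j[e_f].
$$
Thus (8) holds for any $\Xi_j\ge\Xi_j'$.

**Step (ii): From $Q_n$ to $Q$.** Let $K=(n/\log^2n)^{1/d}$. Apply the matrix Chernoff inequality to an $L^2(Q)$-orthonormal basis of $S_K$. It gives an event $\Omega$ with $\mathbb P(\Omega^c)\lesssim1/n$ on which $\|h\|_Q\le2\|h\|_{Q_n}$ for all $h\in S_K$.

Put $t_k=(I-\Pi_K)T\phi_k$ and
$$
\Gamma^2=\sum_k\langle k\rangle^{-2s}\big(2\|t_k\|_{Q_n}+\|t_k\|_Q\big)^2 .
$$
Assumption 2(b) gives $\mathbb E\Gamma^2\lesssim\lambda(K)^2$. On $\Omega$, the triangle and Cauchy–Schwarz inequalities give
$$
\|Tu\|_Q\le2\|\Pi_KTu\|_{Q_n}+\|(I-\Pi_K)Tu\|_Q\le2\|Tu\|_{Q_n}+\Gamma\|u\|_s .
$$
Together with (13), this proves (9) on $\Omega$, with $\Xi_j=\Xi_j'+\Gamma/\lambda(j)$.

**Step (iii): Conclusion.** We always have $\|\hat f-f^*\|\le3$. Lemma 2 therefore yields
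$$
\mathbb E\|\hat f-f^*\|^2\lesssim J^{-2s}+\sum_{j\le J,\ j\text{ dyadic}}b_j+\frac{\lambda(K)^2}{\lambda(J)^2}+\frac1n .
$$
In the mild case, $J\le n^{1/(2s+d)}$ implies
$$
\frac{\lambda(K)^2}{\lambda(J)^2}\le(\log n)^{4a/d}\,n^{-\frac{2a}d\cdot\frac{2s}{2s+d}}\lesssim n^{-\frac{2s}{2s+d}}\le J^{-2s},
$$
because $2a>d$. In the severe case, this ratio decays faster than every power of $n$. Also $1/n\le J^{-2s}$. This proves the first claim. Inequality (10) follows from (6) by summing geometric series. $\square$

### A.5 Proof of Corollary 1

Put $\delta_r=\|r-r^*\|_{P\times Q}$. Up to a uniform $O(1/n)$ error, the value of (3) at $r$ minus its value at $r^*$ equals the U-statistic $\mathbb U_r$ with kernel
$$
\tfrac12(r^2-r^{*2})(W_1|Z_2)-(r-r^*)(W_1|Z_1).
$$
This kernel is bounded, has mean $\delta_r^2/2$, and has second moment $O(\delta_r^2)$. Bernstein's inequality gives $\mathbb P(\mathbb U_r\le\delta_r^2/4-t)\le e^{-cnt}$ for $t>0$.

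Take a union bound over a minimal $1/n$-net of $\mathcal R$. The net point $r$ nearest to $\hat r$ satisfies $\mathbb U_r\le C/n$, because $\hat r$ minimizes (3). Hence $\delta_{\hat r}^2\lesssim t+1/n$ with probability at least $1-e^{\mathcal C_n-cnt}$. Integration gives $\mathbb E\delta_{\hat r}^2\lesssim\mathcal C_n/n$.

By (11) and Theorem 1, the MSE is $O(J^{-2s}+J^D\mathcal C_n/n)$. Choose $J=(n/\mathcal C_n)^{1/(2s+D)}$. $\square$

### A.6 Upper bounds in Theorems 2 and 3

We first show that the weights $\hat\omega$ transfer the mean of any square-integrable function at the parametric rate.

**Lemma 3.** *Under Assumption 4, there is an event $\Omega$, determined by the $W_i$ and $W_i'$, with $\mathbb P(\Omega^c)\lesssim1/n$ and $\|\hat\omega\|_\infty\lesssim1$ on $\Omega$. For every fixed $t\in L^2(P)$,*
$$
\mathbb E\big[1_\Omega(P_N'[\hat\omega t]-P[t])^2\big]\lesssim\|t\|_P^2/n .
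$$

*Proof.* Let $\mathbf q$ list an $L^2(P')$-orthonormal basis of $\mathcal W$. Then $|\mathbf q|^2\le\ell:=B\sqrt{n/\log n}$. Put
$$
\hat\Sigma=P_N'[\mathbf q\mathbf q^\top],\qquad\zeta=P_n[\mathbf q]-P_N'[\omega_0\mathbf q].
$$
Bessel's inequality gives $|\mathbb E\zeta|\le\|\omega-\omega_0\|_{P'}$, so $\mathbb E|\zeta|^2\lesssim\ell/n$. The squared bounded differences of $|\zeta|$ also sum to $O(\ell/n)$. By McDiarmid's inequality and the matrix Chernoff inequality, the event
$$
\Omega=\{\hat\Sigma\succeq I/2,\ |\zeta|^2\le C\ell\log n/n\}
$$
has $\mathbb P(\Omega^c)\lesssim1/n$ for a suitable $C$.

On $\Omega$, we have $\hat\omega-\omega_0=\mathbf q^\top\hat\Sigma^{-1}\zeta$. Its squared supremum norm is $O(\ell^2\log n/n)=O(1)$.

Write $t=t_0+t_1$, with $t_0\in\mathcal W$ and $t_1\perp\mathcal W$ in $L^2(P')$. The normal equations give $P_N'[\hat\omega t_0]=P_n[t_0]$. Hence, on $\Omega$,
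$$
P_N'[\hat\omega t]-P[t]=(P_n-P)[t_0]+P_N'[\omega_0t_1]-P'[(\omega-\omega_0)t_1]+\zeta^\top\hat\Sigma^{-1}P_N'[\mathbf qt_1].
$$
Both $P_N'[\omega_0t_1]$ and $P_N'[\mathbf qt_1]$ have mean zero. Up to a constant times $\|t\|_P^2$, the second moments of the four terms on $\Omega$ are at most $1/n$, $1/N$, $1/n$ and $(\ell\log n/n)(\ell/N)$. Each of these is $O(1/n)$. $\square$

**Upper bound in Theorem 3.** Fix a dyadic $J$. Let $K=C_0J$, where the constant $C_0$ is large enough that $B^{3/2}\lambda(K)\le\lambda(J)/2$ for every $J\ge1$. Define $\Psi u=\int\psi u\,dQ$ and $L=\Psi T$. The bounds on $dQ/d\nu$ give $|\Psi u|\asymp\|\Pi_Ku\|_Q$.

Insert $\|Tu\|_Q\le\|\Pi_KTu\|_Q+B\lambda(K)\|u\|$ into (13), and absorb the resulting multiple of $\|u\|$ into the left side. This proves (9) for all $j\le J$.

The moment vector in (4) equals $L(f^*-f)+\Psi\xi[e_f]+\eta[e_f]$, where now
$$
\xi[e]=P_N'[\hat\omega er^*]-P[er^*],\qquad
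\eta[e]=\frac1N\sum_i(\hat\omega e)(W_i')\big\{\psi(Z_i')-\mathbb E[\psi(Z_i')|W_i']\big\}.
$$
Applying Lemma 3 to each coordinate in (15) gives
$$
\mathbb E[1_\Omega\|\xi[e]\|_{[j]}^2]\lesssim\|e\|_\infty^2\mathcal D(j)/n .
$$
Given all $W_i$ and $W_i'$, the summands of $\eta[e]$ are independent and centered. Since $|\psi|^2\lesssim J^d$,
$$
\mathbb E[1_\Omega|\eta[e]|^2]\lesssim\|e\|_\infty^2J^d/N .
$$

With $v_f=A_j\xi[e_f]$, condition (8) holds for
$$
\Xi_j=C\sup_{f\in\mathcal F}\big\{\|\xi[e_f]\|_{[j]}+\lambda(j)^{-1}|\eta[e_f]|\big\}.
$$
Lemma 2 and (14) now give
$$
\mathbb E\|\tilde f-f^*\|^2\lesssim J^{-2s}+\frac{J^D}n+\frac{J^d}{N\lambda(J)^2}.\tag{16}
$$
Take $J=\min\{n^{1/(2s+D)},J_1\}$. Here $J_1=N^{1/(2s+2a+d)}$ in the mild case, and $J_1=\{\log N/(4c_0)\}^{1/a}$ in the severe case. $\square$

**Upper bound in Theorem 2.** For a single unselected sample, use (4) with $N=n$ and $\hat\omega=1$. The conclusions of Lemma 3 then hold trivially, so (16) gives the rates (1). This suffices when $\delta$ exceeds the thresholds stated in Theorem 2.

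Below the thresholds, use (10) with $J=\min\{n^{1/(2s+D)},J_2\}$. In the mild case, take $J_2=\delta^{-1/(s+a)}$. In the severe case, take $J_2=\{\log(1/\delta)/(2c_0)\}^{1/a}$, so that $\delta^2/\lambda(J)^2\le\delta$. $\square$

### A.7 Lower bounds in Theorems 2 and 3

Put $b=(D-d)/2$ and $J_0=n^{1/(2s+D)}$. For $J\ge1$, let $I_J=\{k:J\le\|k\|_2\le2J\}$, which has cardinality of order $J^d$.

**Step (i): A first stage with prescribed spectra.** We construct a law for $U$ and a density $p_V$ with values in $[1/2,3/2]$ such that
$$
|\chi_U(k)\chi_V(k)|\asymp\lambda(\langle k\rangle),\qquad|\chi_U(k)|\gtrsim\langle k\rangle^{-b},\qquad\max_{k\in I_{J_0}}|\chi_U(k)|\lesssim J_0^{-b},\tag{17}
$$
with constants independent of $n$ and $B$.

Set $\alpha=\tfrac12\min(b,d/2)>0$ in the mild case with $D=2a$, and set $\alpha=0$ otherwise. For $t\ge1$, define
$$
\beta(t)=\max\{1/t,\ \min(t/J_0,J_0/t)\}^\alpha,\qquad\mu(t)=t^{-b}/\beta(t),\qquad\kappa(t)=\lambda(t)/\mu(t).
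$$
We have $\beta\le1$ and $\beta(1)=\beta(J_0)=1$, and $\log\beta$ is $\alpha$-Lipschitz in $\log t$. If $\alpha>0$, then $\sum_{l\ge0}\beta(2^l)\lesssim1$. For (17), it therefore suffices to obtain $|\chi_U(k)|\asymp\mu(\langle k\rangle)$ and $|\chi_V(k)|\asymp\kappa(\langle k\rangle)$.

*The law of $U$.* If $b=0$, take $U=0$. Otherwise $\mu$ decreases from one to zero, and $\mu(2t)\asymp\mu(t)$. For each $l\ge0$, give weight $\mu(2^l)-\mu(2^{l+1})$ to the product Fejér density with Fourier coefficients $\prod_i(1-|k_i|/2^{l+1})_+$. Such a coefficient is at least $2^{-d}$ when $2^l\ge\|k\|_\infty$, and is zero when $2^{l+1}\le\|k\|_\infty$. By telescoping, the mixture has $\chi_U(k)\asymp\mu(\langle k\rangle)$.

*The law of $V$.* In the severe case, $\kappa(\langle k\rangle)$ is summable. Take $p_V(x)=1+c\sum_{k\ne0}\kappa(\langle k\rangle)e^{2\pi\mathrm ik\cdot x}$ with a small constant $c>0$. In the mild case, use the Rudin–Shapiro signs and take
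$$
p_V(x)=1+c\sum_{l\ge0}\kappa(2^l)\sum_{0<\|k\|_\infty\le2^l}\sigma_{|k_1|}\cdots\sigma_{|k_d|}\,e^{2\pi\mathrm ik\cdot x}.
$$
The inner sum is real and has supremum norm $O(2^{ld/2})$. Moreover,
$$
\sum_l\kappa(2^l)2^{ld/2}=\sum_l2^{-l(a-D/2)}\beta(2^l)\lesssim1 .
$$
Thus $p_V\in[1/2,3/2]$ for a small constant $c$. Since $\kappa(t)\lesssim\kappa(2t)\le2^{-d/4}\kappa(t)$, for $k\ne0$ we obtain
$$
|\chi_V(k)|=c\sum_{l:\,2^l\ge\|k\|_\infty}\kappa(2^l)\asymp\kappa(\langle k\rangle).
$$

**Step (ii): A base law.** Let $Z$ have the uniform law $\nu$ on $\mathbb T^d$, let $V\sim p_V$, and let $Y$ be uniform on $\{1\le|y|\le2\}$, all independently. Choose a Borel map $F$ such that $U=F(|Y|)$ has the law from Step (i). Set $X=Z+V+U$.

This is an instance of (12), in which $G=g(W):=X-F(|Y|)$. The law $P_0$ of $W$ is uniform, and the ratio is
$$
r_0(w|z)=p_V(g(w)-z)\in[1/2,3/2].
$$
By Proposition 1 and (17), Assumptions 1–3 hold with $f^*=0$.

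**Step (iii): Two perturbations.** For $\tau\in\{0,1\}^{I_J}$, let
$$
f=f_\tau=\theta J^{-s-d/2}\sum_{k\in I_J}\tau_k\phi_k .
$$
Choose the constant $\theta>0$ so small that, for all $J$ and $\tau$,
$$
\|f\|_s\le1,\qquad\|f\|_\infty\le1/4,\qquad\|Tf\|_\nu\le\lambda(J)J^{-s}.
$$
Put $Mf(x)=\mathbb Ef(x+U)$. Consider the following densities with respect to $P_0\times\nu$:
$$
p_f^{\mathrm I}(w,z)=r_0(w|z)\Big(1+\frac{Mf(g(w))}y\Big),\qquad
p_f^{\mathrm{II}}(w,z)=r_0(w|z)+\frac{Tf(z)}y .
$$
The second family is a bounded-outcome version of the reduction of Chen & Reiss (2011).

Both densities are at least $1/4$, and both perturbations are odd in $y$. The law of $(X,Z)$ is therefore unchanged, and so are $Q$ and $T$. In family I, $\mathbb E[Y|Z]=\mathbb E[Mf(G)|Z]=Tf(Z)$. In family II, $\mathbb E[Y|Z]=Tf(Z)$ directly. Hence $f$ is the structural function in both.

In family I, $dP/dP_0=1+Mf(g(w))/y\in[3/4,5/4]$, and *the ratio is exactly $r_0$*. The effective dimension grows by at most a factor $5/4$.

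In family II, $P=P_0$ because $\int Tf\,d\nu=0$. The ratio is $r_0+Tf(z)/y$, so
$$
\|r^*-r_0\|_{P\times Q}\le\lambda(J)J^{-s}.\tag{18}
$$
Taking $v$ in (5) to be the projection of $f$ onto $H_j$ gives $\|Tf\|_{[j]}\lesssim\|f\|\le1$ for every $j$. Hence $\mathcal D(j)\lesssim j^D$ in this family too.

Both families thus satisfy Assumptions 1–3 when $B$ is large enough.

**Step (iv): Theorem 2.** Bound the KL divergence by the chi-squared divergence. For neighboring $\tau$, the divergence per observation is at most a constant times
$$
J^{-2s-d}\max_{k\in I_J}|\chi_U(k)|^2\quad\text{in family I},\qquad J^{-2s-d}\lambda(J)^2\quad\text{in family II}.
$$
Whenever the divergence for the whole sample is bounded, Assouad's lemma gives an MSE of order at least $J^{-2s}$.

In family I, take $J=J_0$. By (17), the total divergence is $O(nJ_0^{-2s-D})=O(1)$. This family lies in $\mathcal M(r_0,0)$, so $\mathfrak M_n(\delta)\gtrsim n^{-2s/(2s+D)}$ for every $\delta$.

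For $\delta>0$, use family II with
$$
J=\max\big\{n^{1/(2s+2a+d)},\ \delta^{-1/(s+a)}\big\}\qquad\text{or}\qquad J=\max\big\{1,\ \{c_0^{-1}\log(n+1/\delta)\}^{1/a}\big\}
$$
in the mild and severe cases, respectively. The total divergence is bounded, and (18) places the family in $\mathcal M(r_0,\delta)$. This gives the second term of Theorem 2. The law of $(X,Z)$ is the same throughout both families.

**Step (v): Theorem 3.** Take $P'=P_0$, and let $\mathcal W$ be spanned by the constant function and the functions $\phi_k(g(w))/y$, $k\in I_{J_0}$. Under $P_0$, $g(W)$ is uniform and independent of $Y$. The spanning functions are therefore orthogonal and uniformly bounded, with norms at least $1/2$. For $q\in\mathcal W$, it follows that
$$
\|q\|_\infty^2\lesssim J_0^d\|q\|_{P'}^2\lesssim\sqrt{n/\log n}\,\|q\|_{P'}^2,
$$
because $2s+D>2d$.

In family I with $J=J_0$, we have $\omega=1+Mf(g(w))/y\in\mathcal W$, so Assumption 4 holds. The selected sample has the base law for every $f$. Only the $n$ representative observations contribute to the divergence, and Step (iv) gives the bound $n^{-2s/(2s+D)}$.

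In family II, $\omega=1$, and the representative sample has law $P_0$ for every $f$. Only the $N$ selected observations contribute. Step (iv), with $N$ in place of $n$ in the choice of $J$ and with $\delta=\infty$, gives the remaining term. $\square$
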